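# How Much Row Scaling Can a Polynomially Solvable Class of Linear Complementarity Problems Tolerate?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scaling the rows of a linear complementarity problem (LCP) gives an equivalent problem, but it can move the problem out of the polynomially solvable class $\mathcal G$ of Ye and Pardalos. We consider strictly feasible LCPs that enter $\mathcal G$ when their rows are multiplied by unknown factors between $1$ and $K$. For $K\le 2$ they are solvable in polynomial time. For every fixed $K>2$ they are not, unless NP = RP, even if the solution is unique and the data lie in $\{-2,-1,0,1\}$. This contrasts with the positive semidefinite and $P_*(\kappa)$ classes, which tolerate every positive row scaling.

## INTRODUCTION

Given an integer $n\times n$ matrix $M$ and an integer vector $q$, of total size $L\ge n$, the LCP $(M,q)$ asks for vectors satisfying

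$$y=Mx+q,\qquad x,y\ge 0,\qquad x^Ty=0 .$$

Write $\Omega=\{(x,y):y=Mx+q,\ x,y\ge0\}$, and let $\Omega^+$ consist of the points of $\Omega$ with $x,y>0$. We assume throughout that $\Omega^+$ is nonempty. Ye and Pardalos [13] introduced the class $\mathcal G$ of problems such that

$$(x,y)\in\Omega^+,\quad x-\pi>0,\quad y+M^T\pi>0\quad\Longrightarrow\quad q^T\pi\le x^Ty. \tag{1}$$

They proved that their condition number $\gamma(M,q)$ is at least $1$ on $\mathcal G$, so the potential-reduction algorithm of Kojima, Megiddo, and Ye [8] solves these problems in polynomial time. The class includes the problems with $M$ positive semidefinite (PSD), and those with $M$ copositive and $q\ge0$.

For a positive diagonal matrix $D$, the problems $(M,q)$ and $(DM,Dq)$ have the same solutions $x$. It is therefore natural to ask whether an LCP stays easy when only some unknown scaling of it lies in an easy class.

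For the standard matrix classes it does. If $DM$ is PSD for some $D$, de Klerk and E.-Nagy [5] showed that finding $D$ is a semidefinite feasibility problem. If $DM$ belongs to the class $P_*(\kappa)$ of Kojima et al. [7], E.-Nagy and Végh [6] solve the LCP in time polynomial in $L$ and $\kappa$ without knowing $D$. Ma, Végh, and Vladu [9] have improved the dependence on $\kappa$. These results place no bound on the ratios of the entries of $D$. Outside these matrix classes, Anagnostides et al. [1] give a polynomial algorithm for variational inequalities under the Minty condition, and handle a weighted Minty condition arising in harmonic games.

Here we answer the question for $\mathcal G$. Allowing real data in (1), define

$$\mathcal G_K=\{(M,q):(DM,Dq)\in\mathcal G\ \text{ for some } D=\operatorname{diag}(d),\ 1\le d_i\le K\}.$$

An algorithm receives $(M,q)$ but not $D$. We show that $\mathcal G_2$, and even $\mathcal G_{2+1/(4n)}$, is solvable in polynomial time (Theorem 1). We then show that, unless NP = RP, no $\mathcal G_K$ with fixed $K>2$ is (Theorem 2). Under the same assumption, the theorem of E.-Nagy and Végh has no counterpart for the condition number $\gamma$ (Corollary 1).

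## 1. POTENTIAL REDUCTION AND THE CLASS $\mathcal G$

Let $e$ be the vector of ones. For $\rho>n$ and $(x,y)\in\Omega^+$, put $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and

$$\phi(x,y)=\rho\ln(x^Ty)-\sum_i\ln(x_iy_i),\qquad 
p=\frac{\rho}{x^Ty}\begin{pmatrix}X(y+M^T\pi)\\ Y(x-\pi)\end{pmatrix}-e,$$

where $\pi$ is chosen to minimize $\|p\|$. The condition number $\gamma(M,q)$ is the infimum of $\|p\|^2$ over the points of $\Omega^+$ with $x^Ty\ge2^{-L}$ and $\phi\le O(\rho L)$. Set

$$\eta=\frac{2n+\sqrt{2n}}{\rho}.$$

We use the following known facts, which hold for every $M$.

**LEMMA 1** ([8]; [13, Section 1 and Lemma 1]). *The vectors $\pi$ and $p$ can be computed in $O(n^3)$ arithmetic operations.*

(a) *If $\|p\|\ge1$, a scaled gradient projection step stays in $\Omega^+$ and lowers $\phi$ by at least $1/(2\rho+4)$. It multiplies each coordinate by a factor in $[\frac12,\frac32]$.*

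(b) *If $\|p\|<1$, then $x-\pi>0$, $y+M^T\pi>0$, and $q^T\pi>(2-\eta)x^Ty$.*

In case (b) we say that the algorithm *stalls*. It will be convenient to have (1) in primal form.

**LEMMA 2.** *Let $d>0$. Then $(DM,Dq)\in\mathcal G$ if and only if for every $(x,y)\in\Omega^+$ there is a $(u,v)\in\Omega$ with*

$$\sum_i d_i(x_iv_i+u_iy_i)\le\sum_i d_ix_iy_i. \tag{2}$$

*Proof.* The feasible points of $(DM,Dq)$ are the pairs $(x,Dy)$ with $(x,y)\in\Omega$, so it suffices to treat $d=e$. Fix $(x,y)\in\Omega^+$. Linear programming duality gives

$$\min\{x^Tv+u^Ty:(u,v)\in\Omega\}=\max\{q^T\pi:x-\pi\ge0,\ y+M^T\pi\ge0\}, \tag{3}$$

since both programs are feasible. If $\pi$ is feasible on the right, then $t\pi$ is strictly feasible for $0\le t<1$. Thus (1) says exactly that the common value is at most $x^Ty$. ∎

For $d=e$, condition (2) says that the linearization of $x^T(Mx+q)$ at any interior point takes a nonpositive value somewhere on the feasible region.

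**LEMMA 3.** *Let $(DM,Dq)\in\mathcal G$, and let $W=\operatorname{diag}(w)$ with $0<w\le d$. If the algorithm, applied to $(WM,Wq)$, stalls at $(x,Wy)$, then*

$$\sum_i d_ix_iy_i>(2-\eta)\sum_i w_ix_iy_i .$$

*Proof.* Take $(u,v)$ from Lemma 2, and apply (3) and Lemma 1(b) to $(WM,Wq)$:

$$\sum_i d_ix_iy_i\ \ge\ \sum_i w_i(x_iv_i+u_iy_i)\ \ge\ (Wq)^T\pi\ >\ (2-\eta)\sum_i w_ix_iy_i.\qquad∎$$

## 2. SCALING FACTORS UP TO TWO

For $K<2$ it is enough to increase $\rho$. The case $K=1$ of the next statement is [13, Proposition 5].

**PROPOSITION 1.** *Let $1\le K<2$ and $\rho\ge(2n+\sqrt{2n})/(2-K)$. Then $\gamma(M,q)\ge1$ for all $(M,q)\in\mathcal G_K$.*

*Proof.* By Lemma 3 with $w=e$, a stall would give $Kx^Ty>(2-\eta)x^Ty\ge Kx^Ty$. ∎

At $K=2$ this argument no longer excludes stalls. However, a stall now identifies a row whose unknown factor is large. As in [6], we use a failure of the interior-point method to improve the scaling. Here one row is corrected at a time.

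Choose an absolute constant $C_0$ such that every positive coordinate of a vertex of $\Omega$ exceeds $n2^{-C_0L}$.

**ALGORITHM.** Set $\rho=16n^2$ and $w=e$. By linear programming, find $(x,y)\in\Omega^+$ with coordinates between $2^{-O(L)}$ and $2^{O(L)}$. While $x^Ty>2^{-2C_0L}$, apply Lemma 1 to $(WM,Wq)$ at $(x,Wy)$:

1. In case (a), take the step.
2. In case (b), choose $j$ maximizing $w_jx_jy_j$. If $w_j=1$, set $w_j=3/2$. Otherwise stop and report failure.

When the loop ends, select the smaller member of each pair $x_i,y_i$. Return a vertex of $\Omega$ minimizing the sum of the selected coordinates.

**THEOREM 1.** *On any LCP with $\Omega^+$ nonempty, the algorithm returns a solution or reports failure within $O(n^4L)$ iterations of $O(n^3)$ arithmetic operations each, plus two linear programs. It does not fail on $\mathcal G_{2+1/(4n)}$. In particular, $\mathcal G_2$ is solvable in polynomial time.*

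*Proof.* The function

$$\psi=\rho\ln\Big(\sum_i w_ix_iy_i\Big)-\sum_i\ln(x_iy_i)$$

differs from the potential of $(WM,Wq)$ by a quantity depending only on $w$. Initially $\psi\le O(\rho L)$. Each step lowers $\psi$ by at least $1/(2\rho+4)$. There are at most $n$ changes of $w$, and each raises $\psi$ by at most $\rho\ln(3/2)$. Since $w\ge e$, we have

$$\psi\ge(\rho-n)\ln(x^Ty)\ge-O(\rho L)$$

as long as the loop continues. Hence there are $O(\rho^2L)=O(n^4L)$ iterations.

If the loop ends without failure, the selected coordinates have sum at most $n2^{-C_0L}$. By the choice of $C_0$ they all vanish at the returned vertex, which is therefore a solution.

Now let $K=2+1/(4n)$, and suppose that $(DM,Dq)\in\mathcal G$ with $e\le d\le Ke$. Put $\tau_i=d_i/w_i$. We show that $1\le\tau_i\le K$ holds throughout and that no index is chosen twice. The bounds hold initially. Suppose that they hold at a stall, and let $\Delta=\sum_iw_ix_iy_i$. Since $\eta\le1/(4n)$, Lemma 3 yields

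$$\sum_i(K-\tau_i)\,w_ix_iy_i<(K-2+\eta)\Delta\le\frac{\Delta}{2n}.$$

Every term on the left is nonnegative, and $w_jx_jy_j\ge\Delta/n$. Thus $\tau_j>K-\frac12>\frac32$. After the update,

$$1<\tau_j\le\frac{2K}{3}\le\frac32 .$$

So the bounds persist and $j$ cannot be chosen again. Failure is therefore impossible.

Finally, during $T$ iterations all coordinates remain between $2^{-O(L+T)}$ and $2^{O(L+T)}$. We may thus round each new $x$ to $O(L+T)$ binary places and recompute $y=Mx+q$, losing at most half of the guaranteed decrease. The running time is then polynomial in the bit model as well. ∎

The class $\mathcal G_2$ contains problems outside both $\mathcal G$ and the scaled $P_*(\kappa)$ classes. For example, let

$$M=\begin{pmatrix}1&-4&0&0\\0&2&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\1\\0\\0\end{pmatrix}.$$

Doubling the second row makes the first block PSD, and the second block is copositive with a zero right-hand side. Adding the inequalities (2) for the two blocks gives $(M,q)\in\mathcal G_2$. For $x=(2t,t,t^2,t^2)^T$ with small $t>0$, the vector $\pi=x$ is feasible in (3), and

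$$q^T\pi=3t>3t-2t^2+2t^4=x^Ty.$$

Hence $(M,q)\notin\mathcal G$. Also, every $DM$ has a negative principal minor, so it belongs to no class $P_*(\kappa)$.

## 3. A POLYTOPE FOR SATISFIABILITY

We first explain why hardness should begin at $2$. Let $\mu$ be a probability distribution on a finite set, and impose $\mu(a)\mu(b)=0$ for every pair $a\ne b$. Suppose that the solution is the point mass at an unknown element $a^*$. Give weight $1$ to the pairs containing $a^*$ and weight $K$ to the others. With $\theta=1-\mu(a^*)$, and with the solution as $(u,v)$, the right side of (2) minus the left side is

$$-\theta^2+\frac K2\Big(\theta^2-\sum_{a\ne a^*}\mu(a)^2\Big). \tag{4}$$

For $K>2$ this is nonnegative if the mass away from $a^*$ is spread thinly enough. We need linear constraints that force such spreading on average, without knowledge of the solution.

We use the low-degree extension of Babai et al. [2] and a lifting in the manner of Sherali and Adams [11]. Products of local probabilities appear in the hardness proof of Bellare and Rogaway [3] for quadratic programming. Codes combined with exact linear constraints also produce hardness gaps in [4]. The argument below is self-contained and does not use the PCP theorem.

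Let $\Psi$ be a CNF formula in $N\ge4$ variables, with at most three distinct literals per clause. Put

$$h=\lceil\sqrt{\log_2N}\,\rceil,\qquad m=\lceil\log N/\log h\rceil .$$

Let $F$ be a field of prime order $r$, where $2mh\le r\le4mh$. Since $\log r=O(\log\log N)$ and $m=O(\log N/\log\log N)$, both $r^m$ and $r^h$ are polynomial in $N$.

Call the elements of $Z=F^m$ *sites*. A *line* is obtained by fixing all coordinates but one, and is parametrized by the free coordinate. Assign the variables of $\Psi$ to distinct sites of $\{0,\dots,h-1\}^m$, and call the remaining sites of this grid *unused*. A function $c:Z\to F$ is a *valid word* if

- it is a polynomial of degree less than $h$ on every line,
- it vanishes at the unused sites, and
- its values at the variable sites form a satisfying $0$–$1$ assignment.

Interpolation in one coordinate after another shows that valid words correspond bijectively to satisfying assignments.

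A point of the polytope $P_0$ consists of a probability distribution $\mu_z$ on $F$ for each site $z$, and a probability distribution $\mu_\ell$ on the polynomials of degree less than $h$ for each line $\ell$. The constraints are:

(i) $\mu_z(a)=\sum_{g:\,g(z)=a}\mu_\ell(g)$ whenever $z\in\ell$.

(ii) $\mu_z$ is supported on $\{0,1\}$ at variable sites, and on $\{0\}$ at unused sites.

(iii) In each clause, the probabilities of the literals being true have sum at least $1$.

**LEMMA 4.** *If a point of $P_0$ satisfies*

$$\operatorname*{avg}_{z\in Z}\ \sum_a\mu_z(a)^2>\frac78,$$

*then there is a valid word $c$ with $\mu_z(c(z))>3/4$ at every site $z$.*

*Proof.* Let $I(\mu)=1-\sum_a\mu(a)^2$, the probability that two independent samples from $\mu$ differ. Two distinct polynomials of degree less than $h$ agree at fewer than $h$ points. Hence (i) gives, for $z\in\ell$,

$$I(\mu_z)\le I(\mu_\ell)\le\Big(1-\frac hr\Big)^{-1}\operatorname*{avg}_{z'\in\ell}I(\mu_{z'}).$$

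Start with any line $\ell$, and then apply these inequalities in each of the other $m-1$ directions. As $(1-h/r)^m\ge1-mh/r\ge\frac12$, we obtain

$$I(\mu_z)\le I(\mu_\ell)\le2\operatorname*{avg}_{z'\in Z}I(\mu_{z'})<\frac14 .$$

Since $\max_a\mu(a)\ge\sum_a\mu(a)^2$, each $\mu_z$ has a value $c(z)$ of probability greater than $3/4$, and each $\mu_\ell$ has a polynomial $g_\ell$ of probability greater than $3/4$. By (i), $g_\ell$ agrees with $c$ on $\ell$. By (ii), $c$ is Boolean at variable sites and zero at unused sites. By (iii), each clause has a literal of probability at least $1/3$, and this literal must be true under $c$. ∎

We now lift $P_0$. Fix an integer $k\ge1$. A *history* is a sequence $\sigma=((z_1,a_1),\dots,(z_j,a_j))$ of site–value pairs, with $0\le j\le k$. Introduce a nonnegative variable $\mu(\sigma)$ for every history, and nonnegative variables $\mu(\sigma;\ell,g)$ for every history of length less than $k$. Impose the following constraints.

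(iv) The empty history has $\mu(\varnothing)=1$. For each $\sigma$ of length less than $k$, the numbers $\mu(\sigma,(z,a))$ and $\mu(\sigma;\ell,g)$, in place of $\mu_z(a)$ and $\mu_\ell(g)$, satisfy the linear system defining $P_0$ with every constant term multiplied by $\mu(\sigma)$.

(v) The value $\mu(\sigma)$ is unchanged when the pairs of $\sigma$ are permuted. It is zero if $\sigma$ assigns two different values to one site.

If $\mu(\sigma)>0$, dividing the numbers in (iv) by $\mu(\sigma)$ gives a point of $P_0$, which we call the *conditional point* of $\sigma$. If $\mu(\sigma)=0$, these numbers all vanish. For $\mathbf z\in Z^k$,

$$\mu_{\mathbf z}(\mathbf a)=\mu((z_1,a_1),\dots,(z_k,a_k))$$

is a probability distribution on $F^k$. By (iv) and (v), its marginals are given by the corresponding shorter histories.

(vi) For each $\mathbf z\in Z^k$ and each unordered pair $\{\mathbf a,\mathbf b\}$ of distinct elements of $F^k$, listed in an arbitrary order, add a new coordinate constrained to equal $\mu_{\mathbf z}(\mathbf a)$.

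Let $E$ be the set of indices of the new coordinates. For $i\in E$ associated with $(\mathbf z,\{\mathbf a,\mathbf b\})$, let $\beta(i)$ be the index of the coordinate $\mu_{\mathbf z}(\mathbf b)$. Altogether we have a polytope

$$P=\{s\in R^J:s\ge0,\ As\ge b\},$$

where $A$ and $b$ have entries in $\{-1,0,1\}$. For fixed $k$ it can be written down in polynomial time. Call $s\in P$ *complementary* if $s_is_{\beta(i)}=0$ for all $i\in E$, that is, if every $\mu_{\mathbf z}$ is a point mass.

A valid word $c$ gives a complementary $0$–$1$ point $s^c$. In it, $\mu(\sigma)=1$ exactly when $\sigma$ agrees with $c$, and $\mu(\sigma;\ell,g)=1$ exactly when in addition $g=c|_\ell$.

**LEMMA 5.** *Every complementary point of $P$ equals $s^c$ for a valid word $c$.*

*Proof.* The one-site marginals of such a point are point masses. By Lemma 4, applied to the conditional point of $\varnothing$, they are located at the values of a valid word $c$. This determines every $\mu(\sigma)$. Constraints (i), (iv), and (vi) then determine the other coordinates. ∎

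The next proposition is the spreading property that we need. Write $c(\mathbf z)=(c(z_1),\dots,c(z_k))$.

**PROPOSITION 2.** *Suppose that there is exactly one valid word $c$. For a point of $P$, put $\theta(\mathbf z)=1-\mu_{\mathbf z}(c(\mathbf z))$. Then*

$$\sum_{\mathbf z}\ \sum_{\mathbf a\ne c(\mathbf z)}\mu_{\mathbf z}(\mathbf a)^2\le\frac8k\sum_{\mathbf z}\theta(\mathbf z)^2 .$$

*Proof.* Let $\sigma$ have length less than $k$ and contain a pair $(z_i,a_i)$ with $a_i\ne c(z_i)$. We claim that

$$\operatorname*{avg}_{z}\ \sum_a\mu(\sigma,(z,a))^2\le\frac78\,\mu(\sigma)^2. \tag{5}$$

This is clear if $\mu(\sigma)=0$. Otherwise, by (v), the conditional point of $\sigma$ gives probability zero to the value $c(z_i)$ at $z_i$. Since $c$ is the only valid word, the conclusion of Lemma 4 fails for this point, and (5) follows.

Let $\theta_j$ be the probability under $\mu_{\mathbf z}$ that the first disagreement with $c(\mathbf z)$ occurs in position $j$. It depends only on $z_1,\dots,z_j$, and $\theta=\theta_1+\dots+\theta_k$. Put $\alpha_j=\operatorname{avg}_{\mathbf z}\theta_j^2$. Dropping the requirement of agreement in the first position gives

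$$\theta_{j+1}(z_1,\dots,z_{j+1})\le\theta_j(z_2,\dots,z_{j+1}).$$

Therefore $\alpha_1\ge\dots\ge\alpha_k$.

For fixed $z_1,\dots,z_j$, consider the histories of length $j$ whose first disagreement is in position $j$. Their masses have sum $\theta_j$, so the squares of their masses have sum at most $\theta_j^2$. Extend them to length $k$, applying (5) at each of the $k-j$ extensions. Summing over $j$, we get

$$\operatorname*{avg}_{\mathbf z}\sum_{\mathbf a\ne c(\mathbf z)}\mu_{\mathbf z}(\mathbf a)^2\le\sum_{j=1}^k\Big(\frac78\Big)^{k-j}\alpha_j .$$

The coefficients increase with $j$ and have sum less than $8$, while the $\alpha_j$ are nonincreasing. By Chebyshev's sum inequality, the right side is at most

$$\frac8k\sum_j\alpha_j\le\frac8k\operatorname*{avg}_{\mathbf z}\theta(\mathbf z)^2.\qquad∎$$

## 4. SCALING FACTORS BEYOND TWO

We use two published results.

The first is a form of Hoffman's error bound. Let $\bar A$ have $J$ columns and entries in $\{-1,0,1\}$. If $\bar As\ge b'$ and the system $\bar As'\ge b''$ is feasible, then it has a solution $s'$ with

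$$\|s-s'\|_\infty\le B\,\|b'-b''\|_\infty,\qquad B=J!. \tag{6}$$

This is [10, Theorem 10.5] with zero objective, since the entries of the inverse of any nonsingular submatrix of $\bar A$ are at most $(J-1)!$ in absolute value.

The second is the theorem of Valiant and Vazirani [12]: if a polynomial-time algorithm distinguishes uniquely satisfiable 3-CNF formulas from unsatisfiable ones, then NP = RP.

**THEOREM 2.** *Fix $K>2$. From a 3-CNF formula $\Psi$ one can construct in polynomial time an LCP $(M,q)$, with entries in $\{-2,-1,0,1\}$ and $\Omega^+$ nonempty, such that:*

(a) *its solutions correspond bijectively to the satisfying assignments of $\Psi$;*

(b) *if $\Psi$ is uniquely satisfiable, then $(DM,Dq)\in\mathcal G$ for some $D$ with all $d_i\in\{1,K\}$.*

*Consequently, unless NP = RP, no polynomial-time algorithm solves all problems in $\mathcal G_K$, or even all those with such entries and a unique solution.*

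*Proof.* Choose the constant $k$ so that

$$\epsilon=\frac K2\Big(1-\frac8k\Big)-1>0,$$

and construct $P$. Put $C=4KJB^2$, and choose a positive integer $R=O(J\log J)$ with

$$4^R\ge C+\frac{C^2}{4\epsilon}. \tag{7}$$

The variables of the LCP are $x=(s,\lambda,\nu,t_0,\dots,t_R)$, with one $\lambda_i$ for each row of $A$. The vector $y=Mx+q$ is given by the following table.

| Component of $x$ | Complementary component of $y$ |
|---|---|
| $s_i$, $i\in E$ | $s_{\beta(i)}$ |
| $s_i$, $i\notin E$ | $t_0$ |
| $\lambda_i$ | $(As-b)_i+t_0$ |
| $\nu$ | $t_0-\nu-e^T\lambda$ |
| $t_j$, $0\le j<R$ | $t_{j+1}-2t_j$ |
| $t_R$ | $t_R$ |

The data have polynomial size and the stated entries. An interior point is obtained from $s=e$, $\lambda=e$, $\nu=1$, and $t_j=3^jt_0$ with $t_0$ large.

At a solution we have $t_R=0$. Feasibility then forces all $t_j$, $\lambda$, and $\nu$ to vanish, so $s$ is a complementary point of $P$. Conversely, every complementary point of $P$ gives a solution in this way. Together with Lemma 5, this proves (a).

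For (b), let $c$ be the unique valid word, let $s^*=s^c$, and let $(u,v)$ be the solution of the LCP. Set $d_i=K$ for each $i\in E$ associated with a triple $(\mathbf z,\{\mathbf a,\mathbf b\})$ such that $c(\mathbf z)\notin\{\mathbf a,\mathbf b\}$. Give every other row the factor $1$. Since $u_iv_i=0$, inequality (2) is equivalent to

$$\Phi:=\sum_i d_i(x_i-u_i)(y_i-v_i)\ge0 .$$

We prove this for every $(x,y)\in\Omega$.

Define $Q(\delta)=\sum_{i\in E}d_i\delta_i\delta_{\beta(i)}$, and first consider a point $s'\in P$. For a given $\mathbf z$, the pairs containing $c(\mathbf z)$ contribute $-\theta(\mathbf z)^2$ to $Q(s'-s^*)$. The other pairs contribute the second term of (4). Proposition 2 therefore gives

$$Q(s'-s^*)=\sum_{\mathbf z}\Big[\Big(\frac K2-1\Big)\theta(\mathbf z)^2-\frac K2\sum_{\mathbf a\ne c(\mathbf z)}\mu_{\mathbf z}(\mathbf a)^2\Big]\ge\epsilon\,\bar\theta^{\,2}, \tag{8}$$

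where $\bar\theta=\max_{\mathbf z}\theta(\mathbf z)$, and all quantities are evaluated at $s'$. By Lemma 5, $s^*$ is the only point of $P$ satisfying the additional inequalities $\mu_{\mathbf z}(c(\mathbf z))\ge1$ for all $\mathbf z$. Hence (6) gives

$$\|s'-s^*\|_\infty\le B\bar\theta. \tag{9}$$

Now let $(x,y)\in\Omega$ and $\delta=s-s^*$. Since $s\ge0$ and $As\ge b-t_0e$, another application of (6) gives a point $s'\in P$ with $\|s-s'\|_\infty\le Bt_0$. Expand $Q$ about $s'-s^*$, and use (8), (9), and $|E|\le J$. We obtain

$$\|\delta\|_\infty\le B(\bar\theta+t_0),\qquad Q(\delta)\ge\epsilon\bar\theta^{\,2}-KJB^2(2\bar\theta t_0+t_0^2). \tag{10}$$

From the table,

$$\Phi=Q(\delta)+t_0\sum_{i\notin E}\delta_i+\lambda^T(A\delta+t_0e)+\nu(t_0-\nu-e^T\lambda)+\sum_{j<R}t_j(t_{j+1}-2t_j)+t_R^2 .$$

Feasibility makes the fourth and fifth terms nonnegative. It also gives $e^T\lambda\le t_0$ and $t_R\ge2^Rt_0$. Since $\|A\delta\|_\infty\le J\|\delta\|_\infty$, it follows from (10) and (7) that

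$$\begin{aligned}
\Phi&\ge Q(\delta)-2Jt_0\|\delta\|_\infty+4^Rt_0^2\\
&\ge\epsilon\bar\theta^{\,2}-Ct_0(\bar\theta+t_0)+4^Rt_0^2\\
&\ge\epsilon\Big(\bar\theta-\frac{Ct_0}{2\epsilon}\Big)^2\ \ge\ 0 .
\end{aligned}$$

By Lemma 2, this proves (b).

Finally, suppose that a polynomial-time algorithm solves the problems described in the last assertion. Run it on the constructed LCP for its allotted time, and check its output. It produces a solution if $\Psi$ is uniquely satisfiable, and it cannot produce one if $\Psi$ is unsatisfiable. Hence NP = RP. ∎

The bound $\gamma(M,q)\ge1$ guarantees polynomial solvability [13, Corollary 1]. The same bound for an unknown scaling does not.

**COROLLARY 1.** *Let $\rho=2n+\sqrt{2n}$. Unless NP = RP, no polynomial-time algorithm solves all strictly feasible LCPs for which $\gamma(DM,Dq)\ge1$ for some $D$ with diagonal entries in $\{1,3\}$.*

*Proof.* Apply Theorem 2 with $K=3$, and then apply Proposition 1 with $K=1$ to $(DM,Dq)$. ∎

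## 5. CONCLUDING REMARKS

If NP ≠ RP, then for fixed $K\ge1$ the class $\mathcal G_K$ is solvable in polynomial time if and only if $K\le2$. The hard problems become easy as soon as $D$ is supplied, because $D$ encodes the satisfying assignment. So for $K>2$ it is also hard to find a scaling that brings a problem of $\mathcal G_K$ into $\mathcal G$, or even into $\mathcal G_2$.

Two cases are not settled here. The first is the range in which $K-2$ tends to zero but exceeds $1/(4n)$. The second concerns degeneracy. In our construction the rows scaled by $K$ all have $x_i=y_i=0$ at the solution, and we do not know whether the threshold remains $2$ for problems with a strictly complementary solution.
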